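\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\cost}{\text{\sc cost}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\poly}{poly}

\title{The Computational Cost of Learning a Greedy Heuristic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gupta and Roughgarden showed that a near-optimal greedy heuristic can be
learned from few samples. They asked whether the brute-force search in their
learning algorithm can be avoided. For heuristics that rank $n$ objects by a
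score with $d$ tunable parameters, that search tries about $n^{2d}$ settings,
and more if the scores are updated adaptively.

This paper gives matching upper and lower bounds. For arbitrary input
distributions, brute force is necessary. In the smoothed model of Gupta and
Roughgarden, about $n^{3d/2}$ runs of the heuristic suffice, however the scores
are updated. For non-adaptive heuristics under noise of bounded Fisher
information, about $n^{d/2}$ runs suffice. All three exponents are optimal.
This holds unconditionally for black-box learners. Under the Strong Exponential
Time Hypothesis it holds, up to the cost of one run, for all learners,
including those that output an algorithm from outside the family.

The main tool is a stability theorem for greedy selection. If the weights are
independent and have bounded densities, then moving the scores by slightly less
than $n^{-3/2}$ barely changes the distribution of the execution, even though
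the execution itself typically changes at scale $n^{-2}$.
\end{abstract}

\section{Introduction}

Tuning an algorithm takes data, and it takes computation. The first of these
costs is now fairly well understood. Gupta and Roughgarden~\cite{GR} modeled
tuning as a PAC learning problem and proved that, for natural families of greedy
heuristics, a logarithmic number of sample instances identifies a near-optimal
member. Similar bounds are now known for many other kinds of
algorithms~\cite{BDDKSV}.

Much less is known about the second cost. The learner in~\cite{GR} lists all
parameter settings that could behave differently on the samples and tries each
of them. The third open question of that paper asks when one can improve on this
brute-force search, and whether conditional lower bounds show it to be
necessary. Computational efficiency has since been singled out as a major open
problem of the area~\cite{BSS}.

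This paper answers both halves of the question for greedy heuristics. Fix the
number $d$ of parameters and a small constant error. We show that the number of
times a learner has to run a heuristic, on instances with $n$ objects, is
$n^{\gamma d}$ up to logarithmic factors. The exponent $\gamma$ depends on how
much noise the weights of the objects carry.

\begin{center}
\begin{tabular}{l|l|c|l}
model & assumption on the weights & $\gamma$ & upper bound applies to\\ \hline
arbitrary & none & $2$ & static heuristics\\
smooth & bounded densities, as in~\cite{GR} & $3/2$ & static and adaptive heuristics\\
regular & bounded Fisher information & $1/2$ & static heuristics
\end{tabular}
\end{center}

The upper bounds are in Theorem~\ref{t:upper}. The one in the first row is
brute force, and the one in the last row follows from a standard argument. The
middle row is our main positive result. A bounded density can oscillate at
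arbitrarily fine scales, so a tiny shift can change it completely. We prove that
no greedy procedure can detect a shift much smaller than $n^{-3/2}$, even one
that recomputes all of its scores after every choice (Theorem~\ref{t:stable}).
A coarse grid therefore contains a near-optimal parameter, although it misses
almost all of the behaviors that the family exhibits on a typical instance.

All three lower bounds are proved for one family, the first-fit heuristics for
assigning channels to broadcast stations. In the first and last rows they
already hold for maximum-weight independent set (MWIS). Theorem~\ref{t:blackbox}
is unconditional and bounds the number of runs made by a learner that treats
the heuristic as a black box. Theorem~\ref{t:seth} assumes the Strong
Exponential Time Hypothesis (SETH) and rules out time $n^{\gamma d-\delta}$ for
every learner, even one that inspects the instances and outputs an algorithm of
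its own design. One run takes $\tilde O(n^2)$ time, and this factor is the only
polynomial gap between our bounds on time.%
\footnote{The notation $\tilde O(\cdot)$ hides polylogarithmic factors.
Constants, including the exponents of these factors, may depend on $d$.}

\paragraph{Paper Organization}
Section~\ref{s:scenarios} describes three settings in which the question
arises, together with earlier work on each. Section~\ref{s:upper} defines the
model, proves the stability theorem, and derives the upper bounds. A reader who
wants only the main new idea can go directly to Section~\ref{ss:stable}, which
is self-contained. Section~\ref{s:lower} proves the lower bounds,
Section~\ref{s:online} treats online learning, and Section~\ref{s:conc} lists
open problems.

\section{Motivating Scenarios}\label{s:scenarios}

\subsection{Example \#1: Station Repacking}\label{ss:repack}

The leading example in~\cite{GR} is the reassignment of television stations to
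channels in a spectrum auction (see also~\cite{FNL}). We use the following
version, which we call {\em repacking}. There are $n$ stations and at most $n$
channels. Station $v$ has a weight $w_v$ and a list of permitted channels, and
a graph records which stations interfere. A feasible solution accepts some of
the stations and gives each of these a channel from its list, so that adjacent
stations get different channels. The goal is to maximize the accepted weight.
With a single channel, this is MWIS.

Suppose that every station also has attributes $\xi_{v,1},\ldots,\xi_{v,d}$,
such as its degree or the size of its audience. The {\em first-fit heuristic}
with parameter $\rho\in[0,1]^d$ treats the stations in decreasing order of
\begin{equation}\label{eq:score}
w_v\big/\big(\xi_{v,1}^{\rho_1}\cdots\xi_{v,d}^{\rho_d}\big).
\end{equation}
Each station gets the lowest channel on its list that no neighbor holds, and is
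rejected if there is none. With one channel, $d=1$ and $\xi_{v,1}=1+\deg(v)$,
this is the running example of~\cite{GR}. Adaptive versions update the
attributes as they go, for instance by using residual degrees.

\subsection{Example \#2: Tuning by Enumeration}

For each pair of objects, the parameters at which their
scores~\eqref{eq:score} tie form a hyperplane. On $m$ samples, it is therefore
enough to try $O((mn^2)^d)$ settings. If each object can take $\beta$ different
attribute vectors during a run, the bound becomes $O((mn^2\beta^2)^d)$. This
is about $n^{4d}$ for adaptive MWIS heuristics. Balcan et al.~\cite{BSS} make
such enumerations output-sensitive, which helps when few behaviors actually
occur.

On the negative side, Sharma~\cite{Sharma} proves hardness results for
configuring algorithms for integer programming, clustering and learning. For
the related problem of finding an approximately best halfspace in fixed
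dimension, the dependence on the accuracy has been bounded from below under
the $k$-SUM and affine degeneracy conjectures~\cite{FPR,MOP}. Our lower bounds
hold at constant accuracy and concern the size of the instances. We know of no
earlier result that determines this dependence for multi-parameter greedy
heuristics.

\subsection{Example \#3: Grid Search on Perturbed Instances}

Practical configurators, from plain grid search to ParamILS~\cite{HHLS}, do not
enumerate behaviors. They run the algorithm at selected settings and compare
the results. Noise in the input is one explanation of why this can work. Gupta
and Roughgarden~\cite{GR} show that, for MWIS with independently perturbed
weights, a grid of spacing below $n^{-8}$ is likely to meet every behavior.
Cohen-Addad and Kanade~\cite{CK} and the theory of {\em dispersion}~\cite{BDV,BDP}
sharpen and generalize this argument. Other work gives regret bounds against
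adaptive smoothed adversaries~\cite{HRS}, learners that assume an optimization
oracle~\cite{BRS}, and fast sampling when the discontinuities are
axis-parallel~\cite{MBB}.

Dispersion arguments bound the probability that a small change of parameter
crosses a discontinuity. When $n$ scores are spread over an interval, the two
closest are about $n^{-2}$ apart. An argument that keeps the ranking intact thus
needs spacing $n^{-2}$, and its grid is as large as the brute-force enumeration.
To do better, we let the ranking change and control only its distribution.

\section{Learning a Greedy Heuristic Without Brute Force}\label{s:upper}

Section~\ref{ss:model} sets up the model, Section~\ref{ss:stable} proves the
stability theorem, and Section~\ref{ss:grid} applies it to grid search.

\subsection{The Basic Model}\label{ss:model}

The model has four parts.

\begin{enumerate}
\item An {\em instance} consists of $n\ge2$ objects with weights
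$w_v\in(0,1]$, together with other data, which we call its {\em skeleton}.

\item A {\em greedy family} has one heuristic $A_\rho$ for each
$\rho\in[0,1]^d$. As in the priority algorithms of~\cite{BNR}, the heuristic
keeps the list $h$ of objects selected so far. It repeatedly selects the object
$v\notin h$ that maximizes
\[ \ln w_v+s_v(\rho,h), \]
breaking ties by index. The {\em offsets} $s_v(\rho,h)$ may depend arbitrarily
on the skeleton and on $h$, but not on the weights. We assume only that they are
$\Lambda$-Lipschitz in $\rho$ with respect to the $\ell_\infty$ norm, for a
known $\Lambda\ge1$. The family is {\em static} if
$s_v(\rho,h)=-\langle\rho,a_v\rangle$ for vectors $a_v$ given by the skeleton.
The rule~\eqref{eq:score} is static, with $a_{v,j}=\ln\xi_{v,j}$.

\item The {\em performance} of $A_\rho$ on an instance $I$, which we want to
maximize, is
\[ \cost(A_\rho,I)=\sum_v w_v\,g_v(\pi). \]
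Here $\pi$ is the order of selection, and the $g_v$ are nonnegative functions,
determined by the skeleton, with $\sum_v g_v(\pi)\le1$. For repacking,
$g_v(\pi)$ is $1/n$ if $v$ is accepted and $0$ otherwise.

\item Instances come from an unknown distribution, and
$F(\rho)=\E[\cost(A_\rho,I)]$. A learner {\em $\eps$-learns} the family if,
from independent samples, it finds with probability at least $2/3$ a parameter
$\hat\rho$ with $F(\hat\rho)\ge\sup_\rho F(\rho)-\eps$.
\end{enumerate}

The Knapsack heuristics and both kinds of MWIS heuristics in~\cite{GR} fit this
model, with $\Lambda=O(\log n)$ when the attributes and their inverses are
polynomially bounded. We consider arbitrary distributions and two restricted
classes. Throughout, $\eps,\sigma\in(0,\frac12]$.

\begin{definition}[Smooth and Regular Distributions]
A distribution is {\em $\sigma$-smooth} if it is a mixture of distributions in
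each of which the skeleton is fixed and the weights are independent, with
densities at most $1/\sigma$. It is {\em $\sigma$-regular} if, in addition, the
density $f$ of each $\ln w_v$ is absolutely continuous on $\RR$ and has Fisher
information $\int (f')^2/f\le1/\sigma^2$.
\end{definition}

The first condition is the smoothed model of~\cite{GR}. The second is satisfied
by bell-shaped noise of width proportional to $\sigma$. The learner knows
$\sigma$ but not the densities. We call a learner {\em black-box} if it accesses
a sample only by reading its weights and attributes, and by running heuristics
of the family on it and observing their outputs.

\subsection{The Stability of Greedy Selection}\label{ss:stable}

In this section there are no parameters. A {\em selection rule} $s$ specifies a
number $s_v(h)$ for every list $h$ of distinct objects and every $v\notin h$.
On input $x\in\RR^n$, it starts from the empty list and repeatedly appends the
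object that maximizes $x_v+s_v(h)$. Let $\pi_s(x)$ be the resulting order.

\begin{theorem}[Stability of Greedy Selection]\label{t:stable}
Let $X_1,\ldots,X_n$ be independent, each with a density that is at most $\phi$
and is supported on an interval of length $L$. Let $s,s'$ be selection rules
with $|s_v(h)-s'_v(h)|\le\theta$ for all $v$ and $h$. Then, for every function
$g$ from orders to $[-1,1]$,
\[
\big|\E\,g(\pi_s(X))-\E\,g(\pi_{s'}(X))\big|
=O\Big(\phi\,\theta\,n^{3/2}\sqrt{\phi L\ln(n\phi L)}\Big).
\]
\end{theorem}

The plan is to write the derivative of the expectation as the correlation of $g$
with a sum of $n$ random variables, each of size about $n$. The triangle
inequality would give $n^2$. We show that the terms, taken in order of selection,
cancel nearly as well as martingale differences.%
\footnote{The template is the proof, by Russo's formula and Cauchy--Schwarz,
that a monotone Boolean function has total influence $O(\sqrt n)$
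(see~\cite{OD}). There the terms are independent. Here a change in one
coordinate can alter the rest of the execution.}

We first make some reductions. By rescaling, assume $\phi=1$, so that $L\ge1$.
By mollifying the densities and passing to a limit in $L^1$, assume that the
density $f_v$ of $X_v$ is continuous; this at most doubles $L$. By absorbing
translations into the offsets, assume that $f_v$ vanishes outside $[0,L]$. Write
$\mu_v(a,b)=\int_a^bf_v$. Finally, fix a direction $\dot s$ with all
$|\dot s_v(h)|\le1$, and let $G(\lambda)=\E\,g(\pi_{s+\lambda\dot s}(X))$.
Since $s$ is arbitrary, it suffices to prove that
\begin{equation}\label{eq:goal}
|G'(0)|=O\big(\sqrt{n^3L\ln(nL)}\big).
\end{equation}
Ties have probability zero, and we ignore them.

\subsubsection{Breakpoints}

Fix an object $v$ and the other coordinates $x_{-v}$. The {\em run without $v$}
is the run of the rule in which $v$ is never eligible. Let it select
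$u_1,\ldots,u_{n-1}$, write $h_t=(u_1,\ldots,u_{t-1})$, and define the
{\em thresholds}
\[ \tau_t=x_{u_t}+s_{u_t}(h_t)-s_v(h_t)\quad(t<n),\qquad \tau_n=-\infty. \]
In the real run, $v$ is selected at the first step $t$ with $x_v>\tau_t$, and
$x_v$ has no further effect. Call a finite threshold $\tau_t$ a
{\em breakpoint of $v$} if it is smaller than all earlier thresholds. Its
{\em owner} is $u_t$, and its {\em velocity} is
$\dot\tau_t=\dot s_{u_t}(h_t)-\dot s_v(h_t)\in[-2,2]$. The breakpoints cut $\RR$
into at most $n$ {\em intervals of $v$}. The order $\pi_s(x)$ is constant as
$x_v$ ranges over any one of them.

The first lemma says that even an adaptive rule cannot make breakpoints cluster.

\begin{lemma}\label{l:intensity}
For nonnegative measurable $H_1$ and $H_2$, with sums over the breakpoints
of~$v$,
\[
\E\sum_\tau H_1(\tau)\le n\int H_1
\qquad\text{and}\qquad
\E\sum_{\tau'<\tau}H_2(\tau',\tau)\le n^2\iint H_2 .
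\]
\end{lemma}

\begin{proof}
Fix $u\ne v$ and all coordinates other than $x_u$ and $x_v$. On the set of $x_u$
for which $u$ owns a breakpoint $\tau$, the map $x_u\mapsto\tau$ is a translation
on each of finitely many pieces. We claim that it is injective.

Let $\tau^0_1,\tau^0_2,\ldots$ be the thresholds of $v$ in the run without both
$u$ and $v$, ending with $-\infty$. They do not depend on $x_u$. Suppose that $u$
owns the breakpoint $\tau=\tau_t$. The two runs agree before step $t$, so
$\tau^0_{t'}=\tau_{t'}>\tau$ for $t'<t$. At step $t$ the object $u$ beats all
other candidates, so $\tau_t^0<\tau$. Hence $\tau$ determines $t$, then $h_t$,
and then $x_u$. This proves the claim. As $f_u\le1$, the breakpoints owned by $u$
contribute at most $\int H_1$ to the first expectation.

For the second bound, fix owners $u,u'$ of breakpoints $\tau>\tau'$, and fix the
remaining coordinates. Then $u$ is selected before $u'$. The same argument,
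applied to the run without $u$, $u'$ and $v$, shows that $\tau$ determines $x_u$.
Once $x_u$ is known, $\tau'$ determines $x_{u'}$. So
$(x_{u'},x_u)\mapsto(\tau',\tau)$ is an injective piecewise translation, and each
ordered pair of owners contributes at most $\iint H_2$.
\end{proof}

\subsubsection{A Formula for the Derivative}

Color every object red or blue. For a red object $v$, define the {\em flux} at a
breakpoint $\tau$ to be $J_v(\tau)=f_v(\tau)\dot\tau$ if the owner of $\tau$ is
blue, and $0$ if it is red. Set $J_v(\pm\infty)=0$. Thus
$|J_v(\tau)|\le2f_v(\tau)\le2$. If $(a,b)$ is the interval of $v$ that contains
$X_v$, let
\[ S_v=\frac{J_v(b)-J_v(a)}{\mu_v(a,b)}. \]
An interval of mass zero almost surely does not contain $X_v$. By continuity of
$f_v$, it also has zero flux at both ends.

\begin{lemma}\label{l:derivative}
For some coloring, $|G'(0)|\le2\,\E\big|\sum_{v\text{ red}}S_v\big|$.
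\end{lemma}

\begin{proof}
The event that the order equals $\pi$ is defined by one inequality for each pair
of objects. If $u$ precedes $v$, and $h$ is the part of $\pi$ before $u$, the
inequality is $X_u-X_v>s_v(h)-s_u(h)$. The joint density is continuous with
compact support, and no two of these inequalities have parallel boundaries. The
probability of the event is therefore continuously differentiable in the
right-hand sides. Each partial derivative is minus the integral of the density
over the corresponding facet. The facet for $\{u,v\}$ can be parameterized by
either $x_{-u}$ or $x_{-v}$, with the same result.

Multiply by $g(\pi)$, sum over $\pi$, and collect the terms for each pair. This
gives $G'(0)=\sum_{\{u,v\}}D_{uv}$, where the parameterization by $x_{-v}$ reads
\[ D_{uv}=\E\big[f_v(\tau)\,\dot\tau\,(g_--g_+)\big]. \]
Here $\tau$ is the breakpoint of $v$ owned by $u$, and $g_-$ and $g_+$ are the
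values of $g$ for $x_v$ just below and just above $\tau$. The integrand is $0$ if
$u$ owns no breakpoint.

For a red $v$, integrating over $X_v$ gives
\[
\E[g\,S_v\mid X_{-v}]
=\sum_{(a,b)}g|_{(a,b)}\,\big(J_v(b)-J_v(a)\big)
=\sum_\tau J_v(\tau)(g_--g_+).
\]
Hence $\E[g\,S_v]=\sum_{u\text{ blue}}D_{uv}$. A uniformly random coloring gives
each pair different colors with probability $\frac12$. So the average of
$\E[g\sum_{v\text{ red}}S_v]$ over all colorings is $G'(0)/2$, and $|g|\le1$.
\end{proof}

\subsubsection{Cancellation}

Fix this coloring and a number $B\ge2$. Let $\tilde S_v$ be the point of
$[-B,B]$ nearest to $S_v$, and let $\psi(z)=\min\{z^2/B,|z|\}$. Both
$|S_v-\tilde S_v|$ and $\tilde S_v^2/B$ are at most $\psi(S_v)$. We also use the
function
\[ k(y)=\min\{1,1/(By)\},\qquad\text{for which}\quad
\int_0^1k=\frac{1+\ln B}{B}. \]
The next lemma bounds the size of a single term.

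\begin{lemma}\label{l:size}
For every red $v$, $\E\,\psi(S_v)=O(n^2L\ln B/B)$.
\end{lemma}

\begin{proof}
We have $\psi(4z)\le16\psi(z)$, and $y\,\psi(f/y)\le f\,k(y)$ for $0\le f\le1$.
Integrating over $X_v$ gives
\[
\E\,\psi(S_v)\le16\,\E\sum_{(a,b)}\big(f_v(a)+f_v(b)\big)\,k(\mu_v(a,b)),
\]
where the sum is over the intervals of $v$. For fixed $a$, the substitution
$y=\mu_v(a,b)$ shows that $\int_a^\infty f_v(b)k(\mu_v(a,b))\,db\le\int_0^1k$.
The symmetric bound holds for fixed $b$. By the second part of
Lemma~\ref{l:intensity}, the intervals with both ends in $[0,L]$ contribute at
most $2n^2L\int_0^1k$ to the expected sum. An interval with $a<0$ contributes
$f_v(b)k(\mu_v(0,b))$. By the first part of the lemma, such intervals contribute
at most $n\int_0^1k$ in all. The intervals with $b>L$ are symmetric.
\end{proof}

Let $T_v$ be the sum of $\tilde S_u$ over the red objects $u$ selected before
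$v$. We now show that $S_v$ is only weakly correlated with this sum.

\begin{lemma}\label{l:drift}
If $\Theta:\RR\to[-1,1]$ is $(1/B)$-Lipschitz and $v$ is red, then
$\E[\Theta(T_v)S_v]=O(n^2\ln B/B)$.
\end{lemma}

\begin{proof}
Fix $x_{-v}$. We first bound the total variation of $T_v$ as a function of $x_v$.
Consider a red object $u=u_t$. It is selected before $v$ exactly when
$x_v<\min_{t'\le t}\tau_{t'}$. In that range, the first $t$ selections do not
depend on $x_v$. Let $(a,b_u)$ be the interval of $u$ that contains $x_u$. The
upper end $b_u$ and its flux are determined by the first $t-1$ selections, so
they do not depend on $x_v$. The lower end is set by the runner-up at step $t$.
It therefore has the form $a=\max\{a^0,x_v+c\}$, where $a^0$ and $c$ do not
depend on $x_v$.

While $a=a^0$, the value $S_u$ is constant. Once $a=x_v+c$, the owner of $a$ is
the red object $v$. The flux at $a$ then vanishes, and
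$S_u=J_u(b_u)/\mu_u(a,b_u)$ is monotone in $x_v$. (This is the purpose of the
coloring.) In both cases $a<x_u$, so
\[ |\tilde S_u|\le M_u:=4B\,k(\mu_u(x_u,b_u)). \]
The contribution of $u$ to $T_v$ is thus first constant, then monotone, and then
zero. Its total variation is at most $5M_u$. It follows that
$x_v\mapsto\Theta(T_v)$ has total variation at most $(5/B)\sum_uM_u$.

Let $\bar\Theta_{(a,b)}$ be the $f_v$-weighted average of $\Theta(T_v)$ over an
interval $(a,b)$ of $v$, or any of its values there if the interval has mass
zero. Summation by parts gives
\[
\E[\Theta(T_v)S_v\mid x_{-v}]
=\sum_{(a,b)}\bar\Theta_{(a,b)}\big(J_v(b)-J_v(a)\big)
=\sum_\tau J_v(\tau)(\bar\Theta_--\bar\Theta_+)
\le\frac{10}{B}\sum_uM_u .
\]
Here $\bar\Theta_-$ and $\bar\Theta_+$ are the averages on the two sides of
$\tau$. The inequality holds because $|J_v|\le2$, and because averaging over
consecutive intervals does not increase total variation.

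Finally, fix all coordinates other than $x_u$ and $x_v$. As $x_u$ varies, $b_u$
takes at most $n$ values, one for each $t$. For each such value $b$ we have
$\int_{-\infty}^bf_u(x)k(\mu_u(x,b))\,dx\le\int_0^1k$. Hence
$\E M_u\le4n(1+\ln B)$, and the lemma follows by summing over $u$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:stable}]
Let $\Phi(z)=\sqrt{B^2+z^2}$. Then $|\Phi'|\le1$ and $0\le\Phi''\le1/B$, so
\[
\Phi(T_v+\tilde S_v)-\Phi(T_v)
\le\Phi'(T_v)\tilde S_v+\frac{\tilde S_v^2}{2B}
\le\Phi'(T_v)S_v+2\psi(S_v).
\]
Summed over the red objects in order of selection, the left-hand sides telescope
to $\Phi(\sum_v\tilde S_v)-B$. Also,
$|\sum_vS_v|\le\Phi(\sum_v\tilde S_v)+\sum_v\psi(S_v)$. By Lemmas~\ref{l:size}
and~\ref{l:drift},
\[
\E\Big|\sum_vS_v\Big|
\le B+\sum_v\E[\Phi'(T_v)S_v]+3\sum_v\E\,\psi(S_v)
=B+O\Big(\frac{n^3L\ln B}{B}\Big).
\]
Take $B=\sqrt{n^3L\ln(nL)}$. Lemma~\ref{l:derivative} then gives~\eqref{eq:goal}.
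\end{proof}

\subsection{Application: Grid Search}\label{ss:grid}

Performance depends on the weights as well as on the order, so one more step is
needed before Theorem~\ref{t:stable} applies.

\begin{lemma}\label{l:spacing}
There is an absolute constant $c>0$ such that $|F(\rho)-F(\rho')|\le\eps$
whenever $\|\rho-\rho'\|_\infty\le\eta$, in each of the following cases.
\begin{enumerate}
\item[(i)] The distribution is $\sigma$-smooth, and
$\eta=c\,\eps\,\sigma^{3/2}\big/\big(\Lambda n^{3/2}\ln\frac{n}{\sigma\eps}\big)$.
\item[(ii)] The distribution is $\sigma$-regular, the family is static, and
$\eta=c\,\eps\,\sigma/(\Lambda\sqrt n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
It is enough to treat one component of the mixture. The offsets at $\rho$ and at
$\rho'$ differ by at most $\theta=\Lambda\eta$.

(i) Condition on all weights being at least $\sigma\eps/(8n)$. This changes each
value of $F$ by at most $\eps/8$, and it leaves the weights independent with
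densities at most $2/\sigma$. Next draw independent bits $y_v$ with
$\Pr[y_v=1\mid w]=(1+w_v)/3$. Since $\E[3y_v-1\mid w]=w_v$, the expected
performance equals
\[ \E\sum_v(3y_v-1)\,g_v(\pi). \]
Now condition on $y$. The sum becomes a function of the order alone, with values
in $[-2,2]$. The weights remain independent, with densities at most $4/\sigma$.
As $w_v\le1$, the variables $X_v=\ln w_v$ also have densities at most $4/\sigma$.
Apply Theorem~\ref{t:stable} with $\phi=4/\sigma$ and $L=\ln(8n/(\sigma\eps))$.

(ii) This is the usual smoothing argument for perturbed optimization (see
e.g.~\cite{BBTCVB}). Let $Y_v=\ln w_v-\langle\rho,a_v\rangle$. The order is a
function $\pi(Y)$, and the performance is
$\sum_v\min\{1,e^{Y_v+\langle\rho,a_v\rangle}\}\,g_v(\pi(Y))$. For fixed $Y$,
replacing $\rho$ by $\rho'$ changes this by at most $\theta$. The law of $Y$ is
translated by a vector $\Delta$ with $\|\Delta\|_2\le\theta\sqrt n$. Let $f_v$ be
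the density of $Y_v$. The translation moves the joint density in $L^1$ by at
most $\E|\sum_v\Delta_vf_v'(Y_v)/f_v(Y_v)|$. The terms of this sum are
independent with mean zero, so the expectation is at most $\|\Delta\|_2/\sigma$.
In total, $|F(\rho)-F(\rho')|\le\theta(1+\sqrt n/\sigma)$.
\end{proof}

\begin{theorem}[Number of Runs Sufficient for Learning]\label{t:upper}
For every fixed $d$, a black-box learner can $\eps$-learn
\begin{enumerate}
\item[(a)] every static family, under arbitrary distributions, with
$\tilde O\big(\eps^{-2}(n^2/\eps^2)^d\big)$ runs;
\item[(b)] every greedy family, under $\sigma$-smooth distributions, with
$\tilde O\big(\eps^{-2}(\Lambda n^{3/2}/(\eps\sigma^{3/2}))^d\big)$ runs;
\item[(c)] every static family, under $\sigma$-regular distributions, with
$\tilde O\big(\eps^{-2}(\Lambda n^{1/2}/(\eps\sigma))^d\big)$ runs.
\end{enumerate}
\end{theorem}

\begin{proof}
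Part (a) is the argument of~\cite{GR} in $d$ dimensions. On $m$ instances, all
orders are constant on each of the $O((mn^2)^d)$ faces of an arrangement of
hyperplanes. The pseudo-dimension is therefore $O(\log n)$, and
$m=\tilde O(\eps^{-2})$ samples give uniform convergence. Try one parameter from
each face on every sample, and return the best.

For (b) and (c), let $\Gamma$ be a grid in $[0,1]^d$ with the spacing that
Lemma~\ref{l:spacing} prescribes for error $\eps/2$. Run every heuristic of
$\Gamma$ on $O(\eps^{-2}\log|\Gamma|)$ samples, and return the best. By
Hoeffding's inequality, with probability at least $2/3$ all the empirical means
are accurate to within $\eps/4$.
\end{proof}

\begin{remark}[Comparison to~\cite{GR}]
The bounds in~\cite{GR} depend on the number of times two scores can cross and
on the number of attribute values an object can take. Part (b) depends on
neither. It applies, for example, when the offsets are computed from the partial
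solution by a neural network that is Lipschitz in $d$ tunable weights.
\end{remark}

\section{Impossibility Results}\label{s:lower}

We now show that none of the three exponents can be improved for first-fit
repacking, which is a static family. As in the introduction, $\gamma$ is $2$,
$3/2$ or $1/2$ in the arbitrary, smooth or regular model. We build instances on
which the heuristic first measures $\gamma\log_2n$ bits of each of its own
parameters, up to lower-order terms, and then computes with them.

\subsection{Layered Instances}

The stations are arranged in layers $1,\ldots,D$. Let $\lambda=1/(10D)$. Each
station $v$ has an independent {\em delay} $U_v\in[0,8]$, and a station in layer
$\ell$ has
\[ \ln w_v=-\lambda\big(10(\ell-1)+U_v\big). \]
A station is either {\em fixed}, with $a_v=0$, or {\em $j$-moving}, with $a_v$
equal to $\lambda$ times the $j$th unit vector. Its {\em time} is $U_v$ in the
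first case and $U_v+\rho_j$ in the second. Times lie in $[0,9]$. So for every
$\rho$, the heuristic treats the layers in order, and treats each layer in
increasing order of time. All weights lie in $[1/e,1]$, and we can take
$\Lambda=1$.

Unless stated otherwise, a delay is $0$ in the arbitrary model and has density
$p(u)=\frac14\sin^2(\pi u/8)$ in the other two. This density has Fisher
information $\pi^2/16$. In the smooth model we also use other densities, all
bounded by $2$. The distributions that we construct are therefore $\sigma$-smooth
or $\sigma$-regular, as required, with $\sigma=\lambda/6$.

Let $*$ denote the highest channel, and call a station {\em active} if it
receives $*$. A {\em gate} is a fixed station that has the list $\{*\}$ and no
neighbor in its own layer. A gate is active exactly when none of its neighbors
in earlier layers is active. It thus computes a NOR, as in the
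$P$-completeness proof for the greedy independent set~\cite{Cook}. We can
therefore append any Boolean circuit, with numbers of stations and layers
proportional to its size and depth. We use two standard kinds of circuits. One
counts the ones among $m$ bits, with size $\tilde O(m)$ and depth $\polylog m$.
The other simulates a $(\polylog m)$-time algorithm, with size $\polylog m$.

\subsection{Instances That Read a Parameter}

\begin{definition}[Readers]
Let $N$ be a power of $64$. An {\em $N$-reader} for coordinate $j$ is a sequence
of layers with $\log_2N$ designated output gates and the following property. If
$\rho_j=z/N$ for an integer $0\le z<N$, then the outputs spell $z$ in binary with
probability $1-o(1)$, uniformly in $z$, as $N\to\infty$.
\end{definition}

Nothing is required of a reader at other values of $\rho_j$.

\begin{lemma}\label{l:reader}
In each of the three models, there is an explicit $N$-reader with
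$\tilde O(N^{1/\gamma})$ stations and $\polylog N$ layers. In the arbitrary and
regular models, it uses only one channel.
\end{lemma}

\begin{proof}
\textbf{Case 1: the arbitrary model.}
Let $N=K^2$. We find $z$ by binary search. In each round, earlier gates hold the
bits of a threshold $t=t_1K+t_0$, where $0\le t_0,t_1<K$, and also the negations
of these bits. The next layer is a complete bipartite graph between fixed
stations $u_0,\ldots,u_{K-1}$ and $j$-moving stations $v_0,\ldots,v_{K-1}$. All
have the list $\{*\}$. The delay of $u_i$ is $1+i/K$, and the delay of $v_i$ is
$1-(i-\frac12)/K^2$.

For each bit position, join $u_i$ to the gate that is active when $t_1$ differs
from $i$ in that position. Do the same for $v_i$ and $t_0$. Then only $u_{t_1}$
and $v_{t_0}$ can be accepted, and the earlier of the two is. The earlier one is
$u_{t_1}$ exactly when $t_1K+t_0<z+\frac12$. A gate adjacent to all the $v_i$ is
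therefore active exactly when $t\le z$. A small circuit computes the next
threshold. The $\log_2N$ rounds use $\tilde O(K)$ stations.

\medskip\noindent
\textbf{Case 2: the regular model.}
Use one layer of $m=N^2\log_2^2N$ disjoint edges, each joining a fixed station to
a $j$-moving one. All lists are $\{*\}$. Each fixed station is accepted
independently with a probability $q(\rho_j)$, where $q$ is an explicit elementary
function. Its derivative $q'(r)=\int p(u)p(u-r)\,du$ is bounded below by a
positive constant on $[0,1]$. By Chebyshev's inequality, with probability
$1-o(1)$ the fraction of fixed stations accepted is $q(z/N)\pm o(1/N)$. A circuit
counts these stations and recovers $z$ by binary search on $q$.

\medskip\noindent
\textbf{Case 3: the smooth model.}
Let $N=K^3$ and $m=K^2\log_2^8K$. The idea is to slide two periodic densities
past each other and count near-coincidences. For an integer frequency
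$1\le\omega\le K^2$ and a phase $\chi$, a {\em sensor} is a layer that forms a
clique on $3m$ stations, all with the list $\{1,\ldots,3m\}$. There are $m$
stations of each of three types.
\begin{center}
\begin{tabular}{c|l|l}
type & kind & density of the delay\\ \hline
1 & fixed & $1+\cos(2\pi\omega u)$ on $[3,4]$\\
2 & $j$-moving & $\frac17\big(1+\cos(2\pi\omega u+\chi)\big)$ on $[0,7]$\\
3 & fixed & $\frac18$ on $[0,8]$
\end{tabular}
\end{center}
Let $Z$ be the number of pairs of a type~1 station and a type~2 station that
have no type~3 station between them in time.

{\em The mean of $Z$.} Two times at distance $|y|$ have no type~3 station between
them with probability $r(y)=(1-|y|/8)^m$. Let
$\hat r(\omega)=\int_{-8}^8r(y)\cos(2\pi\omega y)\,dy$. The possible times of a
type~2 station include everything within distance $2$ of $[3,4]$, and
$r(y)\le(3/4)^m$ for $|y|\ge2$. Hence, up to an additive $o(1)$,
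\begin{align*}
\E Z&=\frac{m^2}{7}\int_3^4\big(1+\cos(2\pi\omega u)\big)
\Big(\hat r(0)+\hat r(\omega)\cos\big(2\pi\omega(u-\rho_j)+\chi\big)\Big)\,du\\
&=\frac{m^2\hat r(0)}{7}+\frac{m^2\hat r(\omega)}{14}\cos(2\pi\omega\rho_j-\chi).
\end{align*}
We have $\hat r(0)=16/(m+1)$ and
$0\le\hat r(0)-\hat r(\omega)\le2\pi^2\omega^2\int y^2r(y)\,dy=O(\omega^2/m^3)$.
Since $\omega=o(m)$, the coefficient of the cosine is at least $m$ for large $m$.

{\em The variance of $Z$.} Cut $[0,8]$ into intervals of length
$\Theta((\log m)/m)$, with a large enough constant. Except with probability
$m^{-10}$, each interval contains a type~3 station and $O(\log m)$ stations in
all. In that event, every stretch of time without a type~3 station contains
$O(\log m)$ stations, and so resampling one delay changes $Z$ by $O(\log^2m)$.
Since $Z\le m^2$ always, the Efron--Stein inequality (see~\cite{BLM}) gives
$\mathrm{Var}\,Z=O(m\log^4m)$. Thus, with probability $1-o(1)$,
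\[ |Z-\E Z|\le\sqrt m\log^3m=o(m/K). \]

{\em Computing $Z$.} The $i$th station of the clique receives channel $i$. For
each $i$ and each type, put in the next layer a station with the list $\{i,*\}$,
adjacent to all stations of that type. It is active exactly when the $i$th
station has that type. For each ordered pair of positions at distance at most
$\log^2m$, a small circuit tests whether the pair is counted by $Z$. A counting
circuit adds up the results. This takes $\tilde O(m)$ stations, and it produces
$Z$ whenever the event of the previous paragraph holds.

{\em Recovering $z$.} Use twelve sensors, with $\omega\in\{1,K,K^2\}$ and
$\chi\in\{0,\frac\pi2,\pi,\frac{3\pi}2\}$. For each $\omega$, the four counts give
\[
(Z_0-Z_\pi,\;Z_{\pi/2}-Z_{3\pi/2})
=\alpha\big(\cos2\pi\omega\rho_j,\;\sin2\pi\omega\rho_j\big)\pm o(m/K)
\]
for some $\alpha\ge2m$. The direction of this vector determines $\omega z/K^3$
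modulo $1$ to within $o(1/K)$. As in phase estimation~\cite{Kitaev}, the
frequency $K^2$ yields the lowest base-$K$ digit of $z$. After that digit is
subtracted, the frequency $K$ yields the next one, and then the frequency $1$
yields the last. This computation takes $\polylog m$ time. The whole reader has
$\tilde O(m)=\tilde O(N^{2/3})$ stations.
\end{proof}

\subsection{A Lower Bound for Black-Box Learners}

\begin{theorem}[Number of Runs Necessary for Learning]\label{t:blackbox}
Fix $d$ and one of the three models. For some $\sigma=1/\polylog n$, every
black-box learner that $\frac14$-learns first-fit repacking makes at least
$n^{\gamma d}/\polylog n$ runs. In the arbitrary and regular models, this holds
already for MWIS.
\end{theorem}

\begin{proof}
Take an $N$-reader for each coordinate, followed by gates that negate the
outputs. Choose $N$ as large as possible subject to using at most $n/\log n$
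stations. Then $N\ge n^\gamma/\polylog n$. Pick a uniformly random secret
$z^*\in\{0,\ldots,N-1\}^d$. The remaining stations form a last layer of gates,
the {\em prize}. Join each of them to all outputs and negated outputs whose
activity would signal a disagreement with $z^*$. The prize is accepted exactly
when the readers output $z^*$. Call such a run a {\em hit}.

We have $F(z^*/N)\ge1/e-o(1)$, while $F(\rho)\le\Pr[\text{hit at }\rho]+o(1)$ for
every $\rho$. Suppose that the learner makes $Q$ runs. Add one more, of its final
answer on a fresh instance. Since $1/e-1/4>1/10$, this last run is a hit with
probability at least $\frac23\cdot\frac1{10}$ for large $n$.

On the other hand, simulate the learner with the prize rejected in every run.
The simulation is independent of $z^*$, and it agrees with the real execution
until the first hit. So the probability of any hit is at most $(Q+1)/N^d$.
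Therefore $Q=\Omega(N^d)$.
\end{proof}

\subsection{A Lower Bound for All Learners}

A learner that looked at the graph above could read off the secret. To defeat
such learners, we replace the secret by a satisfying assignment.

An {\em unrestricted learner} is a randomized algorithm that sees its samples in
full and may output any algorithm that produces feasible solutions. With
probability at least $2/3$, the expected performance of its output must be at
least $\sup_\rho F(\rho)-\eps$. Its running time includes reading the samples and
running the output once on a fresh instance.%
\footnote{Real numbers are presented to $\lceil\log^2n\rceil$ bits. Our weights
can be sampled to this precision, with statistical error $n^{-\omega(1)}$, in
$\polylog n$ time each.}

We use the randomized form of SETH~\cite{IP}: for every $\delta>0$ there is a $k$
such that no randomized algorithm decides $k$-SAT on $\nu$ variables in time
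$O(2^{(1-\delta)\nu})$. We also use the PCP theorem, including the standard fact
that the encoded proof can be computed efficiently from a witness.

\begin{fact}[\cite{ALMSS,FGLSS}]\label{f:pcp}
There are constants $0<c_0<c_1<1$ and two polynomial-time algorithms. The first
maps a CNF formula $\Psi$ to a graph $H$. The second maps $\Psi$ and an
assignment $z$ to a set $W(z)$ of vertices of $H$. If $z$ satisfies $\Psi$, then
$W(z)$ is independent and contains at least a $c_1$ fraction of the vertices. If
$\Psi$ is unsatisfiable, then every independent set contains at most a $c_0$
fraction.
\end{fact}

\begin{theorem}[Time Necessary for Learning]\label{t:seth}
Assume SETH. There is an absolute constant $\eps_0>0$ with the following
property. In each of the three models, for every $d$ with $\gamma d>2$ and every
$\delta>0$, no unrestricted learner $\eps_0$-learns first-fit repacking in time
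$n^{\gamma d-\delta}\poly(1/\sigma)$. In the arbitrary model, where the factor
$\poly(1/\sigma)$ is absent, and in the regular model, this holds already for
MWIS.
\end{theorem}

\begin{proof}
Let $\eps_0=(c_1-c_0)/12$, so that $(c_1-c_0)/e>4\eps_0$. Let $\Psi$ be a $k$-CNF
formula on $\nu$ variables. After adding $O(d)$ variables, we have $2^\nu=N^d$
with $N$ a power of $64$. Identify assignments with vectors
$z\in\{0,\ldots,N-1\}^d$. For fixed $k$, both $\Psi$ and the graph $H$ of
Fact~\ref{f:pcp} have size $\polylog N$.

Take an $N$-reader for each coordinate. Append a circuit of size $\polylog N$
that computes $W(z)$ from the outputs. For each vertex $y$ of $H$, it has a gate
that is active exactly when $y\notin W(z)$. The last layer contains equally many
copies of every vertex of $H$, each a fixed station with the list $\{*\}$. Two
copies are adjacent when their originals are, and every copy of $y$ is adjacent
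to the gate for $y$. Use just enough copies to make the last layer at least
$\log N$ times as large as the rest, and add empty layers if necessary so that
$D\ge\log N$. Then $n=\tilde O(N^{1/\gamma})$ and $1/\sigma=\polylog N$. All
weights in the last layer are $1/e+o(1)$.

If $\Psi$ is unsatisfiable, every feasible solution has performance at most
$c_0/e+o(1)$. If $z$ satisfies $\Psi$, then with probability $1-o(1)$ the
heuristic with parameter $z/N$ accepts all copies of $W(z)$. In that case
$F(z/N)\ge c_1/e-o(1)$. A successful learner then outputs an algorithm with
expected performance at least $c_0/e+2\eps_0$. As performance is at most $1$,
this algorithm exceeds $c_0/e+\eps_0$ with probability at least $\eps_0$.

To decide $\Psi$, build the instance distribution, simulate the learner, and run
its output on a fresh instance. Accept if the result is a feasible solution with
performance above $c_0/e+\eps_0$. A constant number of repetitions gives bounded
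error. Building the graph and checking a solution take $\tilde O(n^2)$ time, so
the total time is
\[
\tilde O\big(n^{\gamma d-\delta}+n^2\big)=2^{(1-\delta')\nu}\poly(\nu),
\qquad\text{where }\delta'=\frac{\min\{\delta,\gamma d-2\}}{\gamma d}>0.
\]
Since $\delta'$ does not depend on $k$, this contradicts SETH.
\end{proof}

The polynomial blow-up of the PCP theorem costs nothing here. The parameter
encodes only the original assignment, and the heuristic computes the encoded
proof for itself.

The fourth open question of~\cite{GR} asks how statistical measures of complexity
relate to computational ones. For static MWIS heuristics, the relationship can
be stated precisely.

\begin{corollary}[Pseudo-Dimension and Search]
Static $d$-parameter MWIS heuristics have pseudo-dimension
$P=(2+o(1))\,d\log_2n$. Under arbitrary distributions, the optimal number of runs
for $\frac14$-learning them by a black-box learner is $2^{(1+o(1))P}$. Under
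SETH, for $d\ge2$ and $\delta>0$, no unrestricted learner $\eps_0$-learns them in
time $2^{(1-\delta)P}$.
\end{corollary}

\begin{proof}
Counting faces gives $2^P=O((Pn^2)^d)$, which is the upper bound on $P$. For the
lower bound, take the readers from the proof of Theorem~\ref{t:blackbox}. For
each of their $d\log_2N$ output bits, form an instance whose prize is accepted
exactly when that bit is $1$. The parameters $z/N$ shatter these instances at the
threshold $1/10$. The other claims follow from Theorems~\ref{t:upper},
\ref{t:blackbox} and~\ref{t:seth}.
\end{proof}

\section{Online Learning of Greedy Heuristics}\label{s:online}

In the online model of~\cite{GR}, the learner chooses a parameter $\rho_t$ before
it sees the instance $I_t$. Its regret after $T$ rounds is
\[
\frac1T\Big(\sup_\rho\sum_{t=1}^T\cost(A_\rho,I_t)
-\sum_{t=1}^T\cost(A_{\rho_t},I_t)\Big).
\]
We let an adversary choose a $\sigma$-smooth distribution for each $I_t$ as a
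function of the earlier rounds. Regret of order $T^{-1/2}$ is already known for
smoothed Knapsack and MWIS heuristics~\cite{CK,BDV}. What is new in the following
theorem is the size of the grid, together with its optimality.

\begin{theorem}[Online Learning on a Coarse Grid]
For every greedy family and every $\eps$, there is an online learner that makes
$\tilde O\big((\Lambda n^{3/2}/(\eps\sigma^{3/2}))^d\big)$ runs per round and has
expected regret
\[ 2\eps+O\Big(\sqrt{\log(n\Lambda/(\sigma\eps))/T}\Big). \]
Conversely, for first-fit repacking and some $\sigma=1/\polylog n$, every
black-box online learner with expected regret at most $1/12$ makes at least
$n^{3d/2}/\polylog n$ runs in total.
\end{theorem}

\begin{proof}
Let $\Gamma$ be a grid with the spacing of Lemma~\ref{l:spacing}(i). The
multiplicative weights algorithm has expected regret $O(\sqrt{\log|\Gamma|/T})$
against the best point of $\Gamma$ (see~\cite{CL}). It remains to compare that
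point with the best parameter.

For the analysis only, cover $[0,1]^d$ by cubes of side at most
$\eta'=\eps\sigma/(2\Lambda n^2)$. Fix a cube $C$, a point $\rho'\in C$, and the
grid point $\rho_C$ nearest to $\rho'$. The order of selection is constant on $C$
unless, at $\rho'$, some object $v$ wins some step by at most $2\Lambda\eta'$.
This requires $\ln w_v$ to exceed one of the thresholds of $v$ by at most that
amount. The thresholds are independent of $w_v$, so the probability is at most
$2n^2\Lambda\eta'/\sigma=\eps$. Together with Lemma~\ref{l:spacing}, this shows
that
\[ \sup_{\rho\in C}\cost(A_\rho,I_t)-\cost(A_{\rho_C},I_t) \]
has expectation at most $2\eps$ given the earlier rounds. Azuma's inequality and
a union bound over the $O((1/\eta')^d)$ cubes complete the upper bound.

For the converse, draw the $I_t$ independently from one of the distributions of
Theorem~\ref{t:blackbox}, and return $\rho_t$ for a uniformly random $t$. The
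expected error is at most the expected regret. By Markov's inequality, this
procedure $\frac14$-learns the family.
\end{proof}

For constant regret, $\polylog n$ rounds suffice, so the two bounds match.

\section{Conclusions and Future Directions}\label{s:conc}

Whether brute-force search is needed to learn a greedy heuristic depends on the
noise in the input. Without noise it is needed, and under SETH it does not help
to inspect the instances or to leave the family. Independent perturbations of
bounded density lower the exponent from $2$ to $3/2$ per parameter, and they
remove the extra cost of adaptive scoring altogether. For static heuristics,
more regular perturbations lower it to $1/2$. Several questions remain.

\begin{enumerate}
\item What is the exponent for MWIS in the smooth model? Our lower bound of $3/2$
uses many channels, and particular families can be easier. For static MWIS
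heuristics, the exponent lies between $1/2$ and $1$.%
\footnote{The lower bound is inherited from the regular model. For the upper
bound, consider the first neighbor of $v$ that is accepted in the run without
$v$. Except with probability $2n\theta/\sigma$, no $v$ trails that neighbor by
$2\theta$ or less. Changing the offsets by $\theta$ then leaves every rejected
vertex behind an accepted neighbor, so the output is unchanged.}

\item What is the optimal joint dependence on $n$, $\sigma$ and $\eps$? Our
bounds match when $\eps$ is constant and $1/\sigma$ is polylogarithmic.

\item Is there an analog of Theorem~\ref{t:stable} for local search, where a
comparison involves several weights and each weight can be examined many times?

\item Which structural assumptions on a problem allow learning in time
polynomial in both $n$ and $d$?
\end{enumerate}

\end{document}
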